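\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem*{assPM}{Assumption PM}
\newtheorem*{assCA}{Assumption CA}
\newtheorem*{assPS}{Assumption PS}
\newtheorem*{defA}{Definition A}
\newcommand{\R}{\mathbf{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{\Gamma}}

\title{A Short Proof of Sharp Bounds in Multiple Treatment Models\\ with Discrete Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamat, Norris and Pecenco characterize the identified set for treatment effects in multiple treatment models as a union of intervals computed by linear programs, even when the marginal treatment response functions are nonparametric. This note derives their characterization in full from one identity. The data moments and the parameter of interest form a single integral against a function with finitely many values, and the identified set given the selection primitives is a slice of the range of that integral. No rectangles, grids or threshold structure are needed. The cell averaging behind the identity is due to Mogstad, Santos and Torgovitsky, and a converse shows that it cannot be dispensed with. An example also shows that the characterization can fail under separability in covariates, a restriction previously stated to be covered.
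\end{abstract}

\section{Introduction}

With a discrete instrument, many treatment effects are only partially identified. Bounding them means optimizing over the marginal treatment response functions (MTRs) of \citet{HV}, which is an infinite-dimensional problem. For a binary treatment, \citet[Proposition 4]{MST} showed that step functions on suitable intervals solve it exactly. \citet[][KNP hereafter]{KNP} extend this reduction to the multidimensional selection models of \citet{LS}. Their main result consists of their Propositions 1 and 2 and the resulting formula (24). Given the selection primitives, two linear programs deliver sharp bounds under parametric or nonparametric MTRs, and the identified set is the union of these bounds over the primitives.\footnote{All numbering refers to the version of KNP dated January 21, 2026.}

KNP reach the nonparametric result in several steps. They write each region of integration as a union of rectangles, sort the endpoints in each coordinate, and form the product grid. They then average an MTR over the grid cells, and verify in two separate calculations that the parameter and the data moments are preserved.

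In this note, I give a shorter proof. Stacking the moments and the parameter produces one vector-valued integral $\int\varphi\,m\,d\mu$, where $m$ is the MTR and $\varphi$ has finite range. The level sets of $\varphi$ are already a valid partition, so the geometric construction disappears. The parameter is just one more coordinate of the integral, so the two calculations become the single line \eqref{eq:key}. The argument applies to every partition that KNP allow, and to arbitrary Borel regions. It also handles cells of probability zero and shows that finite bounds are attained. The union formula requires attainment, whereas KNP's Proposition 1 describes only a closure.

The gain is one of economy, and I do not claim a new mechanism. Averaging over cells on which the weights are constant is the idea of \citet{MST} that KNP also use. Grouping latent values by the behavior they imply, rather than by their coordinates, is the response type device of \citet{BP}, used for multidimensional heterogeneity by \citet{GR} and \citet{TTY}. Attainment comes from Fourier--Motzkin elimination \citep[Section 12.2]{Sch}. There is little room for a different mechanism: for polyhedral restrictions, Proposition \ref{prop:converse} shows that KNP's averaging hypothesis is equivalent to their conclusion holding for all data and parameters.

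As in KNP, sharpness here is relative to treatment shares and conditional outcome means. A complementary literature uses the whole outcome distribution and so studies a different identified set \citep{HY,Marx,TBS}. KNP's results on particular selection models (their Propositions 3--7) and on inference are separate from the main characterization and are not revisited.

Section \ref{sec:setup} fixes notation. Section \ref{sec:id} states the main result and its converse, and then examines which shape restrictions it covers. Section \ref{sec:conc} offers closing remarks. Appendix \ref{app} contains the proofs; the main result needs only Appendix \ref{app:main}.

\section{Setup}\label{sec:setup}

\subsection{Selection Model}

The treatment $D$, instrument $Z$ and covariates $X$ take values in finite sets $\mathcal D$, $\mathcal Z$ and $\mathcal X$, and the outcome is $Y=Y(D)$. A value $h$ of the selection primitives specifies the law $F_x$ of an unobservable $U\in[0,1]^J$ given $X=x$. It also specifies the Borel set $S_{d,z|x}$ of values of $U$ that select treatment $d$ when $(Z,X)=(z,x)$. The MTRs are the $F_x$-integrable functions $m_{d|x}(u)=E[Y(d)\mid U=u,X=x]$. With an exogenous instrument, the primitives are linked to the data by
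\begin{align}
P[D=d\mid Z=z,X=x]&=F_x(S_{d,z|x}),\label{eq:D}\\
E[Y1\{D=d\}\mid Z=z,X=x]&=\int_{S_{d,z|x}}m_{d|x}\,dF_x\label{eq:Y}
\end{align}
for all $(d,z,x)$. Write $e$ for the vector of left hand sides of \eqref{eq:Y}.

\subsection{Parameters of Interest}

The parameter has the form
\begin{equation}\label{eq:theta}
\theta(m,h)=\sum_{x\in\mathcal X}\sum_{l\in\mathcal L}\sum_{d\in\mathcal D}w_{d,l|x}\int_{R_{d,l|x}}m_{d|x}\,dF_x,
\end{equation}
where $\mathcal L$ is finite, and $h$ determines the weights $w_{d,l|x}$ and the Borel sets $R_{d,l|x}$. KNP's setting is the special case in which each $F_x$ has uniform marginals and all the regions are finite unions of rectangles determined by thresholds.

\subsection{Identified Set}

Let $\mathbf H$ be the set of admissible $h$, and $\M(h)$ the set of admissible MTRs given $h$. Define
\[
\Theta(h)=\{\theta(m,h): m\in\M(h)\text{ satisfies \eqref{eq:Y}}\}.
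\]
The identified set $\Theta$ is the union of $\Theta(h)$ over those $h\in\mathbf H$ that satisfy \eqref{eq:D}.

\section{Identification}\label{sec:id}

\subsection{A Single Integral}

Fix $h$; the objects below may all depend on it. Regard $m$ as one function on $\Omega=\mathcal D\times\mathcal X\times[0,1]^J$, and let $\mu$ be the measure equal to $F_x$ on each copy $\{d\}\times\{x\}\times[0,1]^J$. Let $\Lambda(m)$ list the right hand sides of \eqref{eq:Y}, followed by that of \eqref{eq:theta}. Each entry integrates $m$ against a finite linear combination of indicators. Hence
\begin{equation}\label{eq:slice}
\Lambda(m)=\int\varphi\,m\,d\mu
\qquad\text{and}\qquad
\Theta(h)=\{t:(e,t)\in\Lambda(\M(h))\},
\end{equation}
where the vector-valued function $\varphi$ takes finitely many values.

\begin{defA}[Adapted Partition]
A finite Borel partition $\mathcal C$ of $\Omega$ is adapted if, on each cell $C$, $\varphi$ equals a constant $\varphi_C$ almost everywhere.
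\end{defA}

The level sets of $\varphi$ form an adapted partition. KNP's Definition P asks for a finite partition $\{\mathcal U_k\}$ of $[0,1]^J$ such that every region in \eqref{eq:Y} and \eqref{eq:theta} is a union of cells. For any such partition, the sets $\{d\}\times\{x\}\times\mathcal U_k$ also form an adapted partition.

\subsection{Identified Set under Parametric and Nonparametric MTRs}

Given finitely many integrable functions $b_k$ on $\Omega$, write $m^\gamma=\sum_k\gamma_kb_k$. The next two assumptions are alternatives. They express the hypotheses of KNP's Propositions 1 and 2, respectively.

\begin{assPM}[Parametric MTRs]
$\M(h)=\{m^\gamma:\gamma\in\G\}$ for given functions $b_k$ and a given set $\G$.
\end{assPM}

\begin{assCA}[Cell Averaging]
The $b_k$ are the indicators of the cells of an adapted partition $\mathcal C$, and $\G=\{\gamma:m^\gamma\in\M(h)\}$. For every $m\in\M(h)$ there is $\gamma\in\G$ such that $\gamma_C=\mu(C)^{-1}\int_Cm\,d\mu$ whenever $\mu(C)>0$.
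\end{assCA}

On KNP's cells, the average in Assumption CA is $E[m_{d|x}(U)\mid U\in\mathcal U_k,X=x]$. The assumption is therefore their condition (23), with the conditioning on $X=x$ that appears in their proof and with the coefficients of null cells left free. The last assumption is the one they use for the outer step.

\begin{assPS}[Parametric Selection]
$\mathbf H$ is the union of sets $\mathbf H(\lambda)$ indexed by a finite-dimensional $\lambda\in\mathbf L$. Each $\mathbf H(\lambda)$ contains at most one solution of \eqref{eq:D}, denoted $h^*(\lambda)$.
\end{assPS}

Let $\G^*(h)=\{\gamma\in\G:m^\gamma\text{ satisfies \eqref{eq:Y}}\}$, and put
\begin{equation}\label{eq:LP}
\theta_L(h)=\inf_{\gamma\in\G^*(h)}\theta(m^\gamma,h),\qquad
\theta_U(h)=\sup_{\gamma\in\G^*(h)}\theta(m^\gamma,h).
\end{equation}
These are linear programs when $\G$ is a polyhedron, that is, the solution set of finitely many weak linear inequalities.

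\begin{proposition}[Main Result]\label{prop:main}
Let Assumption PM or Assumption CA hold at $h$.
\begin{enumerate}
\item[(i)] $\Theta(h)=\{\theta(m^\gamma,h):\gamma\in\G^*(h)\}$. In particular, $\Theta(h)$ is empty exactly when $\G^*(h)$ is.
\item[(ii)] If $\G$ is convex and $\G^*(h)$ is nonempty, then $\Theta(h)$ is an interval with endpoints \eqref{eq:LP}. If $\G$ is moreover a polyhedron, this interval contains its finite endpoints.
\item[(iii)] Suppose Assumption PS holds, and at every $h^*(\lambda)$ Assumption PM or CA holds with $\G$ a polyhedron. Then
\[
\Theta=\R\cap\bigcup_{\lambda\in\mathbf L^*}\big[\theta_L(h^*(\lambda)),\,\theta_U(h^*(\lambda))\big],
\]
where $\mathbf L^*$ is the set of $\lambda$ for which $h^*(\lambda)$ exists and $\G^*(h^*(\lambda))$ is nonempty.
\end{enumerate}
\end{proposition}

Part (i) under Assumption CA is KNP's Proposition 2, part (ii) contains their Proposition 1, and part (iii) is their formula (24). The next result shows that Assumption CA cannot be weakened if the reduction to step functions is to work for all data and parameters.

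\begin{proposition}\label{prop:converse}
Fix $h$, $\M(h)$ and an adapted partition $\mathcal C$, and suppose that the set $\G$ defined in Assumption CA is a polyhedron. Then Assumption CA holds if and only if the equality in Proposition \ref{prop:main}(i) holds for every vector $e$ and every parameter of the form $\sum_{C\in\mathcal C}w_C\int_Cm\,d\mu$.
\end{proposition}

\subsection{Shape Restrictions}

KNP list four restrictions as satisfying their averaging condition. Three of them are bounds on $m_{d|x}$, sign restrictions on $m_{d|x}-m_{d'|x}$, and bounds on $|m_{d|x}-m_{d'|x}|$. Any combination of these can be written as
\begin{equation}\label{eq:pointwise}
(m_{d|x}(u))_{d\in\mathcal D}\in Q_x\quad\text{for all $x$ and $u$},
\end{equation}
where each $Q_x$ is a polyhedron. The fourth is separability \citep{BMW}, which requires $m_{d|x}-m_{d|x'}$ to be constant in $u$ for all $d,x,x'$.

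\begin{proposition}\label{prop:shape}
Take an adapted partition with cells $\{d\}\times\{x\}\times T$ for $T\in\mathcal T_x$, where each $\mathcal T_x$ partitions $[0,1]^J$ into nonempty sets. Assumption CA holds, with $\G$ a polyhedron, in each of the following cases:
\begin{enumerate}
\item[(i)] $\M(h)$ consists of all MTRs satisfying \eqref{eq:pointwise};
\item[(ii)] $\M(h)$ consists of all separable MTRs satisfying \eqref{eq:pointwise}, and neither $F_x$ nor $\mathcal T_x$ varies with $x$.
\end{enumerate}
\end{proposition}

In case (i), one may form $\mathcal T_x$ by grouping the points that lie in exactly the same regions $S_{d,z|x}$ and $R_{d,l|x}$ for that $x$. This also shrinks the linear programs. For an average treatment effect in KNP's model, it gives at most $(|\mathcal Z|+1)^J$ cells for each $(d,x)$, while their grid has up to $(|\mathcal Z||\mathcal X|+1)^J$.

Case (ii) carries a condition on $F_x$ that KNP do not impose, and some such condition is needed. Consider their sequential choice model with $\mathcal D=\{0,1,2\}$ and $\mathcal Z=\mathcal X=\{0,1\}$. Treatment 0 is selected if $U_1>g_{z|x}$. Otherwise, treatment 1 is selected if $U_2>1/2$ and treatment 2 if $U_2\le1/2$. Set $g_{1|0}=2/3$ and the other three thresholds $g_{z|x}$ to $1/3$. Let $F_0$ be uniform, let $F_1$ be a Gaussian copula with correlation $\rho$, $0<|\rho|<1$, and let $e=0$. Finally, put
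\[
A=[0,\tfrac13]\times[0,\tfrac12],\qquad B=(\tfrac13,\tfrac23]\times[0,\tfrac12],\qquad
\theta=E[Y(2)\mid U\in B,X=1].
\]
KNP's grid has six cells, which include $A$ and $B$ up to null sets.

\begin{proposition}\label{prop:sep}
In this example, separable step functions on KNP's grid give the identified set $\{0\}$, whereas all separable MTRs give $\Theta(h)=\R$. If $|m_{d|x}|\le1$ is also imposed, the first set remains $\{0\}$ and the second contains an open interval around $0$.
\end{proposition}

This contradicts the statement in KNP's Section 3.3 that separability satisfies the averaging condition. It does not contradict their Proposition 2. Their Head Start application lets $F_x$ vary by cohort, so the nonparametric separable specification in Column (4) of their Tables 2 and 3 is not guaranteed to be sharp. In the population, its sharp set lies between the sets produced by the programs for Columns (4) and (7), the latter of which drops separability. The estimates reported in those two columns are close, so the empirical conclusions do not appear to be affected.

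\section{Conclusion}\label{sec:conc}

KNP's characterization holds because the data and the parameter depend on the MTRs only through finitely many cell integrals. The dimension of the unobservable and the shape of the selection regions are irrelevant to it. What must be checked in an application is that the shape restrictions survive averaging. This is automatic for the pointwise restrictions \eqref{eq:pointwise}, but can fail for restrictions that link covariate values with different distributions of the unobservable.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

(i) Under Assumption PM, this is the definition of $\Theta(h)$. Under Assumption CA, take $m\in\M(h)$ and the associated $\gamma\in\G$. Then
\begin{equation}\label{eq:key}
\Lambda(m)=\sum_{C\in\mathcal C}\varphi_C\int_Cm\,d\mu=\sum_{C\in\mathcal C}\varphi_C\,\mu(C)\,\gamma_C=\Lambda(m^\gamma),
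\end{equation}
where null cells contribute zero to both sums. Since $m^\gamma\in\M(h)$ for every $\gamma\in\G$, we get $\Lambda(\M(h))=\{\Lambda(m^\gamma):\gamma\in\G\}$. Now apply \eqref{eq:slice}.

(ii) By (i), $\Theta(h)$ is the projection on the $t$-axis of
\[
\Big\{(\gamma,t):\gamma\in\G,\ \sum_k\gamma_k\Lambda(b_k)=(e,t)\Big\}.
\]
This set is convex, so $\Theta(h)$ is an interval, and its endpoints are \eqref{eq:LP} by (i). If $\G$ is a polyhedron, so is the displayed set. A projection of a polyhedron is a polyhedron: to eliminate a variable, keep the inequalities that omit it, and require each of its lower bounds to be at most each of its upper bounds. Hence $\Theta(h)$ is closed.

(iii) The solutions of \eqref{eq:D} in $\mathbf H$ are exactly the $h^*(\lambda)$. Take the union of the sets described in (i) and (ii) over them. \qed

\subsection{Proof of Proposition \ref{prop:converse}}

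The partition remains adapted for every parameter of the stated form, so Assumption CA implies the equality by Proposition \ref{prop:main}(i).

Conversely, let $y(m)=(\int_Cm\,d\mu)_{C\in\mathcal C}$ and $K=\{y(m^\gamma):\gamma\in\G\}$. The set $K$ is a projection of the polyhedron $\{(\gamma,y):\gamma\in\G,\ y_C=\mu(C)\gamma_C\text{ for all }C\}$, and so is a polyhedron. If Assumption CA fails, then $y(m^0)\notin K$ for some $m^0\in\M(h)$. Thus $y(m^0)$ violates one of the inequalities $w'y\le c$ that define $K$. Take the parameter $w'y(m)$, and let $e$ be the vector of moments generated by $m^0$. Then $\Theta(h)$ contains $w'y(m^0)>c$, while $w'y(m^\gamma)\le c$ for all $\gamma\in\G$. \qed

\subsection{Proof of Proposition \ref{prop:shape}}

For $T\in\mathcal T_x$, let $\nu_{x,T}=F_x(\cdot\mid T)$ if $F_x(T)>0$. Otherwise let $\nu_{x,T}$ be the unit mass at a point of $T$ that depends only on $T$. Given $m\in\M(h)$, set $\gamma_{d,x,T}=\int m_{d|x}\,d\nu_{x,T}$. This is the required average on every cell of positive measure.

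In case (i), $\G$ is the polyhedron defined by $(\gamma_{d,x,T})_{d\in\mathcal D}\in Q_x$ for all $x$ and $T$. Integrating the inequalities in \eqref{eq:pointwise} against $\nu_{x,T}$ shows that $\gamma\in\G$.

In case (ii), $\G$ has the further linear constraints that $\gamma_{d,x,T}-\gamma_{d,x',T}$ not depend on $T$. Since $\nu_{x,T}=\nu_{x',T}$, this difference equals the constant $m_{d|x}-m_{d|x'}$, so again $\gamma\in\G$. \qed

\subsection{Proof of Proposition \ref{prop:sep}}

The region that selects treatment 2 is $A\cup B$ when $(z,x)=(1,0)$, and $A$ otherwise. For a step function, \eqref{eq:Y} with $e=0$ therefore forces $\gamma_{2,0,A}=\gamma_{2,0,B}=\gamma_{2,1,A}=0$. Separability then gives
\[
\theta=\gamma_{2,1,B}=\gamma_{2,0,B}+\gamma_{2,1,A}-\gamma_{2,0,A}=0.
\]
As $\gamma=0$ is feasible, step functions give $\{0\}$, with or without the bound.

The log density of $F_1$ is a nonconstant quadratic polynomial in the normal quantiles of $u_1$ and $u_2$, so it is not almost everywhere constant on $B$. Hence some Borel set $G\subseteq B$ has $\Delta=F_1(G\mid B)-F_0(G\mid B)\ne0$. Let $f=1_G-F_0(G\mid B)1_B$. For $t\in\R$, set $m_{2|0}=m_{2|1}=tf$ and all other MTRs to zero. These MTRs are separable. They satisfy \eqref{eq:Y}, because $f$ vanishes on $A$ and $\int_Bf\,dF_0=0$. They give $\theta=t\Delta$, which ranges over $\R$. Since $|f|\le1$, they also obey the bound whenever $|t|\le1$. \qed

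\end{document}
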